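# The Price of a Dishonest User in the Locally Private Extensive-Form Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\epsilon$-locally private extensive-form bandit problem of Pasteris, Savani and Turocy, with $\epsilon<1$. A server sends each of $T$ users a reduced strategy and receives one privatised report in return. Their regret bound of $\tilde O(\sqrt{A\ln(S)T}/\epsilon)$, for $A$ actions and $S$ reduced strategies, assumes honest reports. We determine how far it extends when $D$ users, chosen in advance, report whatever they like. The answer depends on a combinatorial parameter $\rho\in[1,\sqrt A]$ of the game tree. On every tree in which each final action can end in loss $0$ or loss $1$, every locally private algorithm has worst-case regret $\tilde\Omega(\min\{T,\rho D/\epsilon\})$. Conversely, on every tree, an algorithm that does not know $D$ has regret $\tilde O((\sqrt{A\ln(S)T}+\rho D)/\epsilon)$. It uses one-bit reports and $O(A)$ time per trial, after polynomial-time initialisation. Under the condition on final actions, the minimax regret is therefore determined, up to factors logarithmic in $A$ and $T$, whenever $D\ge\sqrt{A\ln(S)T}/\rho$.

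## 1 Introduction

We study a server that learns a perfect-recall extensive-form game through a sequence of users. User $t$ faces an *environment* $\mu_t$, which fixes the moves of chance and of the opponents. The server sends the user a reduced strategy $\sigma_t$. The user plays it, incurs a loss $\ell_t:=\Lambda(\sigma_t,\mu_t)$, and returns an $\epsilon$-locally differentially private report. Writing $\mathcal S$ for the set of reduced strategies, the regret is:

$$R:=\mathbb E\Big[\sum_{t\in[T]}\ell_t\Big]-\min_{\sigma\in\mathcal S}\sum_{t\in[T]}\Lambda(\sigma,\mu_t)\,.$$

Pasteris, Savani and Turocy [1] introduced this problem. Their algorithm DP-EFB has regret $\tilde O(\sqrt{A\ln(S)T}/\epsilon)$, where $A$ is the number of the learner's actions and $S:=|\mathcal S|$.

Their users need not trust the server, but the server trusts every user. We ask how far this second assumption can be weakened, by any algorithm, before the bound is lost. Suppose that $D$ users, fixed in advance, send arbitrary reports.

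Without privacy such users are almost harmless. The server can reveal its actions one at a time, so that a liar can only impersonate another environment. This adds at most $2D$ to the regret of an algorithm for adaptive adversaries, such as that of [2]. In the protocol of [1] the liar sees the whole strategy, and the server must amplify each report to undo the noise.

We show that each dishonest user then costs:

$$\tilde\Theta(\rho/\epsilon)\,,$$

where $\rho$ is a parameter of the tree that we call its *fragility*. To obtain it, attach each final action to an action at or above it, and charge a strategy the square root of the size of every group whose point of attachment it can reach. The fragility is the largest charge under the best attachment. The upper bound holds on all trees. The lower bound holds, until the regret becomes linear, on all trees in which each final action can end in loss $0$ or loss $1$. Neither bound loses any factor depending on the height.

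The fragility is $1$ for a single infoset and of order $\sqrt A$ for a complete binary tree. On a large binary tree, a $\tilde O(\epsilon/\sqrt A)$ fraction of the users can thus force linear regret. Two trees with nearly the same $A$ and $\ln(S)$ can have fragilities that differ by a factor of order $A^{1/4}$.

### 1.1 Related Work

For honest users, the work [3] shows that the minimax regret of locally private contextual bandits with $k$ contexts and $K$ actions is $\tilde\Theta(\min\{T,k\sqrt{KT}/\epsilon\})$ when $\epsilon\le1$. This agrees with the bound of [1]. We do not claim that the honest term is optimal on every tree.

The closest work to ours is that of Cheu, Smith and Ullman [4], who began the systematic study of manipulation in local privacy (see also [5]). For non-interactive frequency estimation over $k$ symbols, they show that a corrupted user has about $\sqrt k/\epsilon$ times the influence of an honest one. We borrow their idea of hiding a randomly signed perturbation. Our server also chooses, adaptively, which part of the tree each user sees, so the position of the perturbation must be hidden too. The work [6] studies corruption before and after privatisation in stochastic multi-armed bandits, which have $\rho=1$.

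In $d$-dimensional linear bandits, misspecification is amplified by $\sqrt d$ on the worst action set [7]. For adversarial losses, [8] obtains regret $\tilde O(d\sqrt T+\sqrt d\,C)$, where $C$ is a known corruption budget that is committed before actions are seen. The works [8, 9] also treat corruption that depends on the action. These rates concern the worst action set of a given dimension. We know of no earlier characterisation for individual trees.

Our algorithm uses exponential weights [10], randomised response on a public random sign [11, 12, 4], and a version of the balanced weights of [2, 1]. Our analysis uses heavy paths [13] and a duality argument in the spirit of optimal design [14]. Answering adaptive queries as though no signal were present is the usual method for statistical query lower bounds [15]. The new ingredients are the fragility, its dual description as a hard prior, and a correlated way of sampling strategies.

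### 1.2 Notation

We write $[k]:=\{1,\dots,k\}$, and $[\![P]\!]$ for the indicator of a predicate $P$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\ln(AT)$. Running times count arithmetic operations, including exponentials and logarithms.

## 2 The Game

We use the one-sided model of [1]. A finite tree with root $r$ consists of *infosets* $\mathcal N$, *actions* $\mathcal A$ and leaves, and each leaf carries a loss in $[0,1]$. The root is an infoset. Each infoset has at least two children, all of them actions. Each action has at least one child, and its children are infosets or leaves.

By a *node* we mean an infoset or an action. A node $u$ has children $\mathcal C(u)$ and parent $p(u)$. For an action $a$ let $\mathcal C'(a):=\mathcal C(a)\cap\mathcal N$. We write $u\preceq u'$ if $u$ is $u'$ or an ancestor of it, and $u\prec u'$ if also $u\ne u'$.

An action $z$ is *final* if $\mathcal C'(z)=\emptyset$. Let $\mathcal Z$ be the set of final actions and let $n:=|\mathcal Z|$, so that $2\le n\le A$. We call the tree *two-outcome* if every final action has a child of loss $0$ and a child of loss $1$.

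### 2.1 Reduced Strategies

A reduced strategy $\sigma$ selects an action $\sigma(v)\in\mathcal C(v)$ at each infoset $v$ that it can reach. Its set of reachable nodes $\mathcal V(\sigma)$ is generated from $r$ by adding $\sigma(v)$ for each infoset $v$ in the set, and $\mathcal C'(a)$ for each action $a$ in the set. Define:

$$\mathcal A(\sigma):=\mathcal A\cap\mathcal V(\sigma)\,,\qquad\mathcal Z(\sigma):=\mathcal Z\cap\mathcal V(\sigma)\,.$$

An environment $\mu$ selects a child of every action. Following $\sigma$ and $\mu$ from the root leads to a leaf, whose loss is $\Lambda(\sigma,\mu)$.

### 2.2 Fragility

A *grouping* is a function $f:\mathcal Z\to\mathcal A$ with $f(z)\preceq z$ for all $z$. Let $\mathcal G_a:=f^{-1}(a)$, and call $a$ a *hub* if $\mathcal G_a\neq\emptyset$. Define:

$$\operatorname{cost}(f):=\max_{\sigma\in\mathcal S}\sum_{a\in\mathcal A(\sigma)}\sqrt{|\mathcal G_a|}\,,\qquad\rho:=\min_f\operatorname{cost}(f)\,.$$

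Clearly $\rho\ge1$. Using the children of the root as hubs shows that $\rho\le\sqrt n$.

Call a tree *layered*, of type $(K_1,B_1,\dots,B_{H-1},K_H)$, if each infoset in layer $j$ has $K_j$ actions, each action in layer $j<H$ has $B_j$ child infosets, and the actions in layer $H$ are final.

**Proposition 1.** *For a layered tree we have:*

$$\rho=\min_{j\in[H]}\ \prod_{i<j}B_i\cdot\sqrt{\prod_{j\le i<H}B_iK_{i+1}}\,.$$

For example, when all the parameters equal $2$ we have $\rho=\sqrt{n/2}$. For $k\ge2$, the types $(2,k,k)$ and $(k,k,2)$ both have $A\in\Theta(k^2)$ and $\ln(S)\in\tilde\Theta(k)$, but their fragilities are $k$ and $\sqrt{2k}$.

## 3 The Problem and Result

The server knows the tree, $T$ and $\epsilon\in(0,1)$. The environments $\mu_1,\dots,\mu_T$ and a set of at most $D$ *dishonest* trials are fixed in advance and hidden from it. Trial $t$ runs as follows:

1. The server sends a message consisting of $\sigma_t\in\mathcal S$ and a *randomiser*, which maps each possible path and loss to a distribution over reports. Both may depend on earlier reports and on the server's coins.
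2. The user plays $\sigma_t$ against $\mu_t$, and sees the path and the loss $\ell_t$.
3. An honest user draws its report $d_t$ from the randomiser. A dishonest user sends any element of the report space, chosen with knowledge of all the environments and of everything that has happened so far.

An algorithm is $\epsilon$-*locally differentially private* if, for each message it can send, changing the environment changes the probability of any set of honest reports by a factor of at most $e^\epsilon$. Report spaces are standard Borel and all rules are measurable. The regret $R$ is as in Section 1. Omitting the dishonest trials from it would change it by at most $D$.

Define:

$$J:=1+\lfloor\log_2n\rfloor\,,\qquad M:=1+\lfloor2\log_2(nT)\rfloor\,.$$

**Theorem 1.** *Take any two-outcome tree, any $D\in[T]$ and any $\epsilon$-locally differentially private algorithm. There are environments, and at most $D$ dishonest users, for which:*

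$$R\ge\min\left\{\frac T{16}\,,\ \frac{\rho D}{1536\,\epsilon J^2\ln(64T)}\right\}.$$

*This holds even if the server knows the loss of every leaf, and each dishonest user sees no message or report other than its own.*

**Theorem 2.** *The algorithm* TICKET *of Section 4 is $\epsilon$-locally differentially private, has one-bit reports and is not given $D$. On every tree it satisfies:*

$$R\le\frac{7\sqrt{JMA\ln(S)T}+35J^{3/2}M\rho D}{\epsilon}\,.$$

*It takes $O(A)$ time per trial, after an initialisation that takes time polynomial in $A$.*

Let $R^*(D)$ be the minimax regret, and define:

$$R_0:=\frac{\sqrt{A\ln(S)T}}\epsilon\,,\qquad D_0:=\frac{\sqrt{A\ln(S)T}}\rho\,.$$

The two theorems, with the trivial bound $R\le T$, locate the point at which the guarantee of [1] is lost.

**Corollary 1.** *On every two-outcome tree, $R^*(D)\in\tilde O(R_0)$ when $D\le D_0$. When $D_0\le D\le T$ we have:*

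$$R^*(D)\in\tilde\Theta\big(\min\{T,\ R_0D/D_0\}\big)\,.$$

These results concern the protocol above, which has one message in each direction. They do not cover cryptographic checks on the users, or an attacker who decides whom to corrupt after seeing the messages. We also note that TICKET can be slower per trial than DP-EFB.

The theorems and Proposition 1 are proved in Appendix A.

## 4 The Algorithm

We begin with the idea. TICKET runs exponential weights over $\mathcal S$ on importance-weighted loss estimates. Each final action of $\sigma_t$ receives a random sign, and the user reports a noisy bit that is correlated with one of these signs. A single bit cannot be well correlated with many independent signs. A liar who is shown $k$ actions together can therefore shift their estimates by only about $\sqrt k/\epsilon$ in total.

If actions are drawn independently, as in DP-EFB, then very unlikely actions seldom appear together. The liar can spend its whole bit on whichever one it sees, and the total shift on $k$ of them is about $k/\epsilon$. TICKET instead selects a class of comparably likely actions on each trial. It correlates its choices so that members of this class appear together, while keeping every marginal probability unchanged.

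We now give the details.

**Spans and weights.** The *span* $\overline w$ of a function $w:\mathcal Z\to[0,\infty)$ extends $w$ to all nodes. For infosets $v$ and non-final actions $a$ it is defined by:

$$\overline w(v):=\sum_{a\in\mathcal C(v)}\overline w(a)\,,\qquad\overline w(a):=\max_{v\in\mathcal C'(a)}\overline w(v)\,.$$

For non-empty $\mathcal G\subseteq\mathcal Z$ let $n_{\mathcal G}(u):=|\{z\in\mathcal G:u\preceq z\}|$. On the nodes where this is positive, define $\beta_{\mathcal G}$ down the tree by:

$$\beta_{\mathcal G}(r):=1\,,\qquad\beta_{\mathcal G}(a):=\beta_{\mathcal G}(p(a))\,,\qquad\beta_{\mathcal G}(v):=\beta_{\mathcal G}(p(v))\frac{n_{\mathcal G}(p(v))}{n_{\mathcal G}(v)}\,.$$

**Initialisation.** A *supply* is a pair of functions $\gamma,\iota:\mathcal A\to[0,\infty)$ such that $h:=\gamma+\iota$ is positive on $\mathcal Z$ and:

$$\sum_{a\in\mathcal C(v)}\iota(a)\le h(p(v))\qquad\forall v\in\mathcal N\,,$$

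where $h(p(r)):=0$. One can think of $\gamma(a)$ as flow created at $a$, and of $\iota(a)$ as flow inherited from above. The *price* of the supply is:

$$\max_{\sigma\in\mathcal S}\Big(\sum_{a\in\mathcal A(\sigma)}\gamma(a)+\sum_{z\in\mathcal Z(\sigma)}\frac1{h(z)}\Big)\,.$$

The server finds a supply whose price is at most twice the minimum, which is a convex problem. It then *rounds* the supply to a grouping $f$ as follows:

1. Link each non-final action to a grandchild action that maximises $n_{\mathcal Z}$. The links partition $\mathcal A$ into *chains*. The top action of a chain is its *head*. The *rank* of a head $u$ is the number of heads $u'\preceq u$.
2. Let $\pi(b):=\iota(b)/h(p(p(b)))$ for each action $b$, with $0/0:=0$. For an action $a\preceq z$, let $\pi(a,z)$ be the product of $\pi(b)$ over the actions $b$ with $a\prec b\preceq z$. Set $\varphi(a,z):=\gamma(a)\pi(a,z)/h(z)$. If $a\not\preceq z$ set $\varphi(a,z):=0$.
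3. Let $f(z)$ be the head of a chain over which the sum of $\varphi(\cdot,z)$ is largest.

The server also fixes a *default* infoset in $\mathcal C'(a)$ for each non-final action $a$, and sets:

$$\chi:=\frac{e^\epsilon-1}{e^\epsilon+1}\,,\qquad\eta:=\chi\sqrt{\frac{\ln(S)}{2JMnT}}\,,\qquad\delta:=\frac{\eta JM}\chi\,.$$

**Trials.** Each trial produces estimates $\hat\ell_t:\mathcal Z\to\mathbb R$. Write $\hat\ell_t(\sigma):=\sum_{z\in\mathcal Z(\sigma)}\hat\ell_t(z)$. Trial $t$ is as follows.

1. Let $P_t$ be the distribution on $\mathcal S$ with $P_t(\sigma)\propto\exp(-\eta\sum_{t'<t}\hat\ell_{t'}(\sigma))$. For every node $u$ compute $x_t(u):=P_t(\{\sigma:u\in\mathcal V(\sigma)\})$.

2. Call $z\in\mathcal Z$ *active* if $x_t(z)\ge\delta\beta_{\mathcal Z}(z)$. An active $z$ with hub $u=f(z)$ has *class* $(k,i)$, where $k$ is the rank of $u$ and:
$$2^{-i}<\frac{x_t(z)}{\beta_{\mathcal G_u}(z)}\le2^{1-i}\,.$$
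Draw a class uniformly from $[J]\times[M]$, and let $\mathcal K_t$ be the set of active actions of that class. Let $y_t$ be the span of $z\mapsto[\![z\in\mathcal K_t]\!]x_t(z)$. By induction $y_t\le x_t$.

3. Construct $\sigma_t$ by passing *tickets* down the tree. The root receives a ticket that is uniform on $[0,1)$, and an action copies its ticket to all of its child infosets. An infoset $v$ that receives a ticket proceeds as follows.
   - It cuts $[0,y_t(v))$ into half-open intervals of lengths $y_t(a)$, for $a\in\mathcal C(v)$. It likewise cuts $[y_t(v),x_t(v))$ into intervals of lengths $x_t(a)-y_t(a)$.
   - It sets $\sigma_t(v)$ to the action $a$ owning the interval that contains the ticket.
   - It passes the ticket to $a$, translated so that the first interval of $a$ becomes $[0,y_t(a))$ and the second becomes $[y_t(a),x_t(a))$.

4. Send $\sigma_t$, together with independent uniform signs $s_t(z)\in\{-1,1\}$ for $z\in\mathcal Z(\sigma_t)$.

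5. The user plays. If its last action is not final, it extends its path from that action, using default infosets and $\sigma_t$, until it meets a final action. Let $z_t$ be the final action reached in either case. An honest user sends $d_t\in\{-1,1\}$ with mean $\chi s_t(z_t)\ell_t$.

6. For all $z\in\mathcal K_t\cap\mathcal Z(\sigma_t)$ set:
$$\hat\ell_t(z):=\frac{JM}\chi\cdot\frac{d_t\,s_t(z)}{x_t(z)}\,,$$
and set $\hat\ell_t(z):=0$ for all other $z$.

## 5 Proof Sketch

This section is only a guide. Appendix A can be read without it.

The least price of a supply lies between $\rho/J^{3/2}$ and $2\rho$. The dual of minimising the price yields a random reduced strategy $\sigma^\circ$ and magnitudes $\theta(z)$ with two properties. First, the sum of $\theta$ over $\mathcal Z(\sigma^\circ)$ has mean $\tilde\Omega(\rho)$. Second, for any fixed $\sigma$, the sum of $\theta^2$ over $\mathcal Z(\sigma)\cap\mathcal Z(\sigma^\circ)$ has mean at most one. This remains true within any subtree, conditioned on $\sigma^\circ$ reaching it.

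We perturb the loss at each $z\in\mathcal Z(\sigma^\circ)$ by $\pm\alpha\theta(z)$, with random signs. By the first property, a strategy that knows the perturbation gains $\tilde\Omega(\alpha\rho)$ per trial. The second property, applied in every subtree, gives an exponential tail bound. Hence, whatever the server sends, the perturbation is very unlikely to change the likelihood of a report by a factor beyond $1+\tilde O(\alpha\epsilon)$. A $\tilde O(\alpha\epsilon)$ fraction of dishonest users can cancel this change. Taking $\alpha$ to be about $D/(\epsilon T)$ gives Theorem 1.

For Theorem 2, fix a strategy $\sigma$, a class $(k,i)$ and a hub $u$ of rank $k$. The tickets ensure that members of this class below $u$ appear with probability at most $2^{1-i}|\mathcal G_u|$. Their signed and importance-weighted sum over $\mathcal Z(\sigma)$ has second moment at most $2^i$. Its mean absolute value is therefore at most $\sqrt{2|\mathcal G_u|}$. Summing over hubs and classes gives $\mathbb E|\hat\ell_t(\sigma)|\in\tilde O(\rho/\epsilon)$, whatever the report. This holds even for strategies of tiny weight, which is why the algorithm need not know $D$.

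## Appendix A: Analysis

We start with facts about the tree, which serve both theorems. For non-empty $\mathcal G\subseteq\mathcal Z$, let $w_{\mathcal G}:\mathcal Z\to[0,\infty)$ equal $\beta_{\mathcal G}$ on $\mathcal G$ and zero elsewhere.

**Lemma 1.** *For all $\sigma\in\mathcal S$ and all nodes $u$ we have:*

$$\sum_{z\in\mathcal G\cap\mathcal Z(\sigma)}\frac1{\beta_{\mathcal G}(z)}\le1\,,\qquad\overline w_{\mathcal G}(u)\le|\mathcal G|\,.$$

*Also, $1\le\beta_{\mathcal G}(z)\le|\mathcal G|$ for all $z\in\mathcal G$.*

*Proof.* Nodes with $n_{\mathcal G}(u)=0$ contribute nothing, so we delete them. Every non-final action $a$ then satisfies $\sum_{v\in\mathcal C'(a)}1/\beta_{\mathcal G}(v)=1/\beta_{\mathcal G}(a)$. By induction up $\mathcal V(\sigma)$, the terms of the first sum with $u\preceq z$ total at most $1/\beta_{\mathcal G}(u)$. Taking $u=r$ gives the first inequality.

The product $n_{\mathcal G}\beta_{\mathcal G}$ agrees with $w_{\mathcal G}$ on $\mathcal G$. Its value at an infoset is the sum of its values at the children, and its value at an action equals its value at each child infoset. Hence it equals $\overline w_{\mathcal G}$. A span never increases down the tree, and $\overline w_{\mathcal G}(r)=|\mathcal G|$. This gives the second inequality and $\beta_{\mathcal G}(z)\le|\mathcal G|$. Finally, $\beta_{\mathcal G}$ never decreases down the tree, so it is at least $1$. ∎

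**Lemma 2.** *There is a supply of price at most $2\rho$.*

*Proof.* Take a grouping of cost $\rho$ and define:

$$\gamma(a):=\sqrt{|\mathcal G_a|}\,,\qquad\iota(a):=\sum_{\text{hubs }u\prec a}\frac{\overline w_{\mathcal G_u}(a)}{\sqrt{|\mathcal G_u|}}\,.$$

The function $\iota$ vanishes on $\mathcal C(r)$. For any other infoset $v$ we have:

$$\sum_{a\in\mathcal C(v)}\iota(a)=\sum_{\text{hubs }u\preceq p(v)}\frac{\overline w_{\mathcal G_u}(v)}{\sqrt{|\mathcal G_u|}}\le\iota(p(v))+\gamma(p(v))\,,$$

where Lemma 1 bounds the term with $u=p(v)$. Each $z\in\mathcal G_u$ has $h(z)\ge\beta_{\mathcal G_u}(z)/\sqrt{|\mathcal G_u|}$. When $u=z$ this holds because the right side and $\gamma(z)$ both equal $1$. So we have a supply.

By Lemma 1, the sum of $1/h$ over $\mathcal G_u\cap\mathcal Z(\sigma)$ is at most $\sqrt{|\mathcal G_u|}$. This sum is empty unless $u\in\mathcal A(\sigma)$. Hence each of the two sums in the price is at most $\rho$. ∎

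Given $w:\mathcal A\to[0,\infty)$, define $F_w$ up the tree by:

$$F_w(a):=w(a)+\sum_{v\in\mathcal C'(a)}F_w(v)\,,\qquad F_w(v):=\max_{a\in\mathcal C(v)}F_w(a)\,.$$

Then $F_w$ never increases down the tree, and $F_w(r)=\max_\sigma\sum_{a\in\mathcal A(\sigma)}w(a)$. By induction, the sum of $F_w$ over any pairwise incomparable nodes of one set $\mathcal V(\sigma)$ is at most $F_w(r)$.

Given a supply, let $\theta:=1/h$ on $\mathcal Z$ and $\theta:=0$ on the other actions. The price of the supply is $F_{\gamma+\theta}(r)$.

**Lemma 3.** *All ranks lie in $[J]$, and distinct heads of equal rank are incomparable. Rounding a supply of price $\Pi$ gives a grouping of cost at most $J^{3/2}\Pi$.*

*Proof.* A head that is not a child of the root has at most half as many final actions beneath it as its grandparent. So a head $u$ of rank $k$ satisfies $1\le n_{\mathcal Z}(u)\le n/2^{k-1}$, which gives $k\le J$. Ranks increase strictly along any downward path, which gives incomparability.

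We have $h(b)=\gamma(b)+\pi(b)h(p(p(b)))$ for every action $b$. Unrolling this shows that $\sum_a\varphi(a,z)=1$ for all $z\in\mathcal Z$. At most $J$ chains meet the path to $z$, so the chain chosen for $z$ carries at least $1/J$ of this sum. In particular $f(z)\preceq z$.

Let $F:=F_{\gamma+\theta}$. Since $\sum_{b\in\mathcal C(v)}\pi(b)\le1$ at every infoset, induction up the tree gives $\sum_{z\succeq a}\pi(a,z)\theta(z)\le F(a)$. Hence $\sum_z\varphi(a,z)\le\gamma(a)F(a)$. For a chain $\mathcal P$ with head $u$ we obtain:

$$\frac{|\mathcal G_u|}J\le\sum_{a\in\mathcal P}\sum_{z\in\mathcal Z}\varphi(a,z)\le F(u)\sum_{a\in\mathcal P}\gamma(a)\le F(u)^2\,,$$

where the last step holds because $\mathcal P$ lies on a single downward path from $u$.

For any $\sigma$, the sum of $F(u)$ over the heads $u\in\mathcal A(\sigma)$ of one rank is at most $F(r)=\Pi$. Summing $\sqrt{|\mathcal G_u|}\le\sqrt JF(u)$ over the $J$ ranks completes the proof. ∎

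We now turn to the lower bound. A *plan* is a non-negative function $x$ on the nodes with $x(r)=1$, with $x(v)=\sum_{a\in\mathcal C(v)}x(a)$ at every infoset, and with $x(v)=x(p(v))$ at every infoset other than $r$. The indicator of any $\mathcal V(\sigma)$ is a plan.

**Lemma 4.** *There are a plan $x$, a function $\theta:\mathcal Z\to(0,\infty)$ and a number $\kappa\ge\rho/(2J^{3/2})$ such that, for all $\sigma\in\mathcal S$ and $a\in\mathcal A(\sigma)$, we have:*

$$\sum_{z\in\mathcal Z}x(z)\theta(z)=\kappa\,,\tag{1}$$

$$\sum_{z\in\mathcal Z(\sigma)}\theta(z)\le2\kappa\,,\tag{2}$$

$$\sum_{z\in\mathcal Z(\sigma):\,a\preceq z}x(z)\theta(z)^2\le x(a)\,.\tag{3}$$

*Proof.* Maximise the concave function $2\sum_{z\in\mathcal Z}\sqrt{x(z)y(z)}$ over plans $x$ and non-negative functions $y$ on the nodes, subject to:

$$y(a)\le x(a)\,,\qquad y(a)\le y(p(a))\,,\qquad\sum_{v\in\mathcal C'(a)}y(v)\le y(a)\,.$$

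The first two constraints are imposed at all actions, and the third at non-final actions. Setting $y(r)=1$ loses nothing and leaves a compact set, so some $(x,y)$ attains the maximum. Call this maximum $2\kappa$.

A positive plan, together with a small positive $y$ that decreases quickly enough down the tree, satisfies all the constraints strictly. By Slater's condition, the three families have multipliers $\gamma,\iota,\zeta\ge0$ for which $(x,y)$ maximises the Lagrangian, with value $2\kappa$, over all plans $x'$ and all $y'\ge0$. With $h:=\gamma+\iota$ and $\zeta(p(r)):=0$, the Lagrangian is:

$$\begin{aligned}&\sum_{a\in\mathcal A}\gamma(a)x'(a)+\sum_{z\in\mathcal Z}\Big(2\sqrt{x'(z)y'(z)}-h(z)y'(z)\Big)\\&\quad+\sum_{a\in\mathcal A\setminus\mathcal Z}\big(\zeta(a)-h(a)\big)y'(a)+\sum_{v\in\mathcal N}\Big(\sum_{a\in\mathcal C(v)}\iota(a)-\zeta(p(v))\Big)y'(v)\,.\end{aligned}$$

Since this is bounded above, $h$ is positive on $\mathcal Z$ and every coefficient in the second line is non-positive. So $(\gamma,\iota)$ is a supply. Let $\theta:=1/h$ on $\mathcal Z$.

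Take $x'$ to be the indicator of $\mathcal V(\sigma)$, with $y':=x'\theta^2$ on $\mathcal Z$ and $y':=0$ elsewhere. This shows that the supply has price at most $2\kappa$. Equation (2) follows, and Lemma 3 gives $\rho\le2J^{3/2}\kappa$.

When $x'=x$, the unique maximising value of $y'(z)$ is $x(z)\theta(z)^2$. Hence $y(z)=x(z)\theta(z)^2$, which gives Equation (1). By induction up $\mathcal V(\sigma)$, the second and third constraints bound the left side of Equation (3) by $y(a)$. The first constraint bounds this by $x(a)$. ∎

Fix these $x$, $\theta$ and $\kappa$. Draw $\sigma^\circ\in\mathcal S$ by choosing, independently at each reached infoset $v$, the action $a$ with probability $x(a)/x(v)$. Each node $u$ then lies in $\mathcal V(\sigma^\circ)$ with probability $x(u)$. Let $\xi(z)$ be an independent uniform sign for each $z\in\mathcal Z(\sigma^\circ)$, and let $\xi(z):=0$ for all other $z\in\mathcal Z$.

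**Lemma 5.** *For all fixed $\sigma\in\mathcal S$ and $w:\mathcal Z(\sigma)\to[-1,1]$ we have:*

$$\mathbb P\Big[\sum_{z\in\mathcal Z(\sigma)}w(z)\xi(z)\theta(z)>2\sqrt J\ln(64T)\Big]\le\frac1{32T}\,.$$

*Proof.* Let $\nu:=1/(8J)$. For $u\in\mathcal V(\sigma)$ with $x(u)>0$, let $W_u$ be the sum of $\theta(z)^2$ over all $z\in\mathcal Z(\sigma)\cap\mathcal Z(\sigma^\circ)$ with $u\preceq z$. Define:

$$c_u:=\mathbb E[W_u\mid u\in\mathcal V(\sigma^\circ)]\,,\qquad m_u:=\mathbb E[e^{\nu W_u}\mid u\in\mathcal V(\sigma^\circ)]-1\,.$$

At an infoset $v$ with $a:=\sigma(v)$, the pair $(c_v,m_v)$ equals $(c_a,m_a)$ multiplied by $x(a)/x(v)$, and is zero if $x(a)=0$. Equation (3) gives $c_u\le1$ at actions, and hence also at infosets.

We prove, by induction up the tree, that:

$$m_u\le2\nu\,c_u\,n_{\mathcal Z}(u)^{1/J}\,.\tag{4}$$

Since $n^{1/J}\le2$, Equation (4) implies $m_u\le4\nu c_u$.

At a final action we have $m_u=e^{\nu c_u}-1\le2\nu c_u$. At an infoset, Equation (4) follows from the scaling just noted.

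Now take a non-final action $a$ with child infosets $v_1,\dots,v_k$, where $v_1$ maximises $n_{\mathcal Z}$. Given $a\in\mathcal V(\sigma^\circ)$, the variables $W_{v_j}$ are independent. We also have $\sum_jc_{v_j}=c_a\le1$, so $\sum_jm_{v_j}\le4\nu$. Hence:

$$m_a=\prod_{j\in[k]}(1+m_{v_j})-1=\sum_{j\in[k]}m_{v_j}\prod_{j'<j}(1+m_{v_{j'}})\le m_{v_1}+e^{4\nu}\sum_{j\ge2}m_{v_j}\,.$$

For $j\ge2$ we have $n_{\mathcal Z}(v_j)\le n_{\mathcal Z}(a)/2$. Since $e^{4\nu}\le2^{1/J}$, the term for each $v_j$ is at most $2\nu c_{v_j}n_{\mathcal Z}(a)^{1/J}$. Summing gives Equation (4) at $a$.

Let $X$ be the sum in the statement. Averaging first over the signs, and using $\cosh(b)\le e^{b^2/2}$, we have:

$$\mathbb E\big[e^{X/(2\sqrt J)}\big]\le\mathbb E\big[e^{\nu W_r}\big]\le1+4\nu\le2\,.$$

Markov's inequality gives the result. ∎

We next construct the environments. Assume that the tree is two-outcome, and fix a leaf of loss $0$ and a leaf of loss $1$ below each final action. Define:

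$$\tau:=\frac D{32T}\,,\qquad\alpha:=\min\left\{\frac1{4\kappa}\,,\ \frac\tau{6\epsilon\sqrt J\ln(64T)}\right\}.$$

Extend $\theta$ by zero to all actions. Given $\xi$, draw $\mu_1,\dots,\mu_T$ independently, each making the following independent choices:

- A non-final action $a$ leads to $v\in\mathcal C'(a)$ with probability $F_\theta(v)/F_\theta(a)$. Let $q(u)$ be the product of these probabilities along the path to a node $u$.
- A final action $z$ leads to loss $1$ with probability $\frac12+\alpha\xi(z)\theta(z)/q(z)$, and otherwise to loss $0$.

**Lemma 6.** *These probabilities lie in $[0,1]$. For all $\sigma\in\mathcal S$ we have:*

$$\mathbb E[\Lambda(\sigma,\mu_t)\mid\xi]=\frac12+\alpha\sum_{z\in\mathcal Z(\sigma)}\xi(z)\theta(z)\,.$$

*We also have:*

$$\mathbb E\Big[\min_{\sigma\in\mathcal S}\sum_{t\in[T]}\Lambda(\sigma,\mu_t)\Big]\le\frac T2-\frac{\alpha\kappa T}2\,.$$

*Proof.* Induction down the tree gives $q(u)\ge F_\theta(u)/F_\theta(r)$. So by Equation (2) we have $\alpha\theta(z)/q(z)\le2\alpha\kappa\le1/2$. When $\sigma$ is played, each $z\in\mathcal Z(\sigma)$ is the last action with probability $q(z)$, and these probabilities sum to one. The formula for the mean follows.

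Now modify $\sigma^\circ$ as follows. For each $z$ with $\xi(z)=1$, choose a different action at $p(z)$ and continue arbitrarily below it. The final actions introduced in this way have $\xi=0$, and all those with $\xi=-1$ are kept. The new strategy has mean loss $\frac12-\alpha\sum_z[\![\xi(z)=-1]\!]\theta(z)$. By Equation (1) its expectation is $\frac12-\alpha\kappa/2$. ∎

We now describe the attack. Fix a message with strategy $\sigma$. For $z\in\mathcal Z(\sigma)$ and $b\in\{0,1\}$, let $Q_{z,b}$ be the law of an honest report when play ends at the chosen leaf of loss $b$ below $z$. Define:

$$Q_0:=\sum_{z\in\mathcal Z(\sigma)}q(z)\frac{Q_{z,0}+Q_{z,1}}2\,,\qquad Q_\xi:=Q_0+\alpha\sum_{z\in\mathcal Z(\sigma)}\xi(z)\theta(z)(Q_{z,1}-Q_{z,0})\,.$$

Given $\xi$, an honest report has law $Q_\xi$. The law $Q_0$ does not depend on $\xi$.

The signed measure $Q_0-(1-\tau)Q_\xi$ has total mass $\tau>0$. Let $Q'_\xi$ be its positive part, normalised to a probability distribution. *Mark* each trial independently with probability $\tau$. The first $D$ marked users are dishonest, and draw their reports from $Q'_\xi$.

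**Lemma 7.** *For every fixed message, the total variation distance between $(1-\tau)Q_\xi+\tau Q'_\xi$ and $Q_0$ has expectation, over $\xi$, at most $1/(32T)$.*

*Proof.* Let $N$ be the negative part of $Q_0-(1-\tau)Q_\xi$, and let $|N|$ be its mass. The positive part is $(\tau+|N|)Q'_\xi$, so:

$$(1-\tau)Q_\xi+\tau Q'_\xi-Q_0=N-|N|Q'_\xi\,.$$

The distance is therefore at most $|N|$.

Let $L:=dQ_\xi/dQ_0$. Each $Q_{z,b}$ has at most twice as much weight in $Q_\xi$ as in $Q_0$, so $L\le2$. Hence:

$$|N|=\int\big((1-\tau)L-1\big)_+\,dQ_0\le Q_0(L>1+\tau)\,.$$

By privacy, each $Q_{z,b}$ has a density in $[e^{-\epsilon},e^\epsilon]$ with respect to $Q_0$. Since $e^\epsilon-e^{-\epsilon}\le3\epsilon$, for each report $d$ we can write:

$$L(d)=1+3\epsilon\alpha\sum_{z\in\mathcal Z(\sigma)}w_d(z)\xi(z)\theta(z)\,,$$

where $w_d$ takes values in $[-1,1]$ and does not depend on $\xi$. Lemma 5 and the choice of $\alpha$ give $\mathbb P[L(d)>1+\tau]\le1/(32T)$. Integrating over $d$ with respect to $Q_0$ gives the result. ∎

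**Lemma 8.** *Averaged over $\xi$, the environments and the marks, the regret is at least $\alpha\kappa T/4$.*

*Proof.* We compare three processes that share $\xi$ and the server's coins. The *real* process is the one described above. In the *uncapped* process, every marked user is dishonest. In the *null* process, every report is drawn from the law $Q_0$ of the current message. In the null process the messages are independent of $\xi$.

The real and uncapped processes agree unless more than $D$ trials are marked. By Markov's inequality this has probability at most $\tau T/D=1/32$.

In the uncapped process, given $\xi$, the past and the current message, the report has law $(1-\tau)Q_\xi+\tau Q'_\xi$. Couple it optimally with the null report for as long as the two processes agree. The probability that they first disagree on trial $t$ is at most the expected distance between the two laws at the null process's message on that trial. That message is independent of $\xi$, so Lemma 7 bounds this probability by $1/(32T)$.

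The real and null processes can therefore be coupled so that all their messages agree with probability at least $15/16$. Define:

$$Y:=\alpha\sum_{t\in[T]}\sum_{z\in\mathcal Z(\sigma_t)}\xi(z)\theta(z)\,.$$

In the null process $\mathbb E[Y]=0$. By Equation (2) we always have $|Y|\le2\alpha\kappa T$. So in the real process $\mathbb E[Y]\ge-\alpha\kappa T/4$.

Given $\xi$, the environment $\mu_t$ is independent of $\sigma_t$. By Lemma 6 the expected total loss is then $T/2+\mathbb E[Y]$. Subtracting the comparator bound of Lemma 6 gives the result. ∎

Some fixed outcome of $\xi$, the environments and the marks has regret at least this average. By the definition of $\alpha$ we have:

$$\frac{\alpha\kappa T}4=\min\left\{\frac T{16}\,,\ \frac{\kappa D}{768\,\epsilon\sqrt J\ln(64T)}\right\}.$$

Since $\kappa\ge\rho/(2J^{3/2})$, this proves Theorem 1.

We now analyse TICKET on an arbitrary tree. By Lemmas 2 and 3, its grouping satisfies:

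$$\operatorname{cost}(f)\le4J^{3/2}\rho\,.\tag{5}$$

**Lemma 9.** TICKET *is $\epsilon$-locally differentially private and has the running time stated in Theorem 2. Every active action has its class in $[J]\times[M]$.*

*Proof.* Given any message, each value of an honest report has probability between $(1-\chi)/2$ and $(1+\chi)/2$. The ratio of these numbers is $e^\epsilon$.

To minimise the price, introduce a variable for each value of $F_{\gamma+\theta}$ and relax its recursion to inequalities. This gives a second-order cone program with $O(A)$ variables and constraints. Since $h(a)\le\sum_{b\preceq a}\gamma(b)$, every price is at least $2$ and bounds every variable. By Lemma 2 the minimum is at most $2\sqrt n$. Standard convex programming therefore finds a supply within a factor of two of the minimum in polynomial time. Rounding and computing the weights also take polynomial time.

To compute $x_t$, let $U(z):=\exp(-\eta\sum_{t'<t}\hat\ell_{t'}(z))$. Extend $U$ up the tree by taking products at non-final actions and sums at infosets. Then $x_t$ is the plan with $x_t(a)=x_t(p(a))U(a)/U(p(a))$. This and each remaining step take $O(A)$ time.

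Finally, $J,M,S\ge2$, so $\delta=\sqrt{JM\ln(S)/(2nT)}\ge(nT)^{-1/2}$. By Lemma 1, an active $z$ with hub $u$ satisfies:

$$1\ge\frac{x_t(z)}{\beta_{\mathcal G_u}(z)}\ge\frac\delta n\ge(nT)^{-2}\,.$$

So its index $i$ lies in $[M]$. The rank of $u$ lies in $[J]$ by Lemma 3. ∎

**Lemma 10.** *For each $t$ there is a function $g_t:\mathcal Z\to[0,1]$, determined by $\mu_t$, such that whichever $\sigma_t$ is played we have:*

$$g_t(z)=[\![z=z_t]\!]\ell_t\qquad\forall z\in\mathcal Z(\sigma_t)\,.$$

*In particular, $\Lambda(\sigma,\mu_t)=\sum_{z\in\mathcal Z(\sigma)}g_t(z)$ for all $\sigma\in\mathcal S$. We also have $\sum_{z\in\mathcal Z}g_t(z)\beta_{\mathcal Z}(z)\le n$.*

*Proof.* Form $\mu'$ from $\mu_t$ by redirecting, to its default infoset, each non-final action that leads to a leaf. Then $z_t$ is the last action when $\sigma_t$ is played against $\mu'$. Let $\mathcal I$ be the set of final actions that can be reached against $\mu'$. Each set $\mathcal Z(\sigma)$ contains exactly one member of $\mathcal I$.

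All strategies that contain a given $z\in\mathcal I$ agree along the path to $z$, so they have the same loss against $\mu_t$. Let $g_t(z)$ be this loss, and let $g_t:=0$ outside $\mathcal I$. This proves the first claim.

Since $\mu'$ selects a single infoset below each non-final action, the sum of $\beta_{\mathcal Z}$ over $\mathcal I$ is at most $\overline w_{\mathcal Z}(r)$. By Lemma 1 this is at most $n$. ∎

Let $\mathbb E_t$ denote expectation given everything before trial $t$.

**Lemma 11.** *Condition on the past and on the class drawn on trial $t$. For every node $u$ we have:*

$$\mathbb P[u\in\mathcal V(\sigma_t)]=x_t(u)\,,\qquad\mathbb P[\exists z\in\mathcal K_t\cap\mathcal Z(\sigma_t):u\preceq z]\le y_t(u)\,.$$

*Proof.* Translations preserve length. So by induction down the tree, for any interval $I\subseteq[0,x_t(u))$, the probability that $u$ receives a ticket in $I$ is the length of $I$. This gives the first claim.

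Call the ticket of $u$ *high* if it is at least $y_t(u)$. An infoset with a high ticket passes on a high ticket, by construction. So does an action $a$, because $y_t(a)\ge y_t(v)$ for all $v\in\mathcal C'(a)$. No $z\in\mathcal K_t$ can hold a high ticket, because $y_t(z)=x_t(z)$. Hence the second event requires $u$ to receive a ticket in $[0,y_t(u))$. ∎

**Lemma 12.** *On every trial we have $\eta|\hat\ell_t(\sigma)|\le1$ for all $\sigma\in\mathcal S$, and:*

$$\mathbb E_t\Big[\sum_{\sigma\in\mathcal S}P_t(\sigma)\hat\ell_t(\sigma)^2\Big]\le\frac{JMn}{\chi^2}\,.$$

*On an honest trial we also have $\mathbb E_t[\hat\ell_t(z)]=[\![z\text{ is active}]\!]g_t(z)$ for all $z\in\mathcal Z$.*

*Proof.* An active $z$ has $\eta|\hat\ell_t(z)|\le\delta/x_t(z)\le1/\beta_{\mathcal Z}(z)$. Lemma 1 then gives the first claim.

Since $d_t^2=1$, the value of $\hat\ell_t(\sigma)^2$ does not depend on the report. Averaging over the signs removes the cross terms. By Lemma 11, an active $z$ lies in $\mathcal K_t\cap\mathcal Z(\sigma_t)$ with probability $x_t(z)/(JM)$. Hence:

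$$\mathbb E_t[\hat\ell_t(\sigma)^2]\le\frac{JM}{\chi^2}\sum_{z\in\mathcal Z(\sigma)}\frac1{x_t(z)}\,.$$

The last sum has mean $n$ when $\sigma$ is drawn from $P_t$. This gives the second claim.

On an honest trial, condition on the class and on $\sigma_t$, and take $z\in\mathcal Z(\sigma_t)$. The mean of $d_ts_t(z)$ is $\chi[\![z=z_t]\!]\ell_t$, which equals $\chi g_t(z)$ by Lemma 10. The last claim follows from the probability computed above. ∎

**Lemma 13.** *On every trial, however the report is chosen, and for all $\sigma\in\mathcal S$, we have:*

$$\mathbb E_t\big[|\hat\ell_t(\sigma)|\big]\le\frac{\sqrt2\,M\operatorname{cost}(f)}\chi\,.$$

*Proof.* Condition also on the class $(k,i)$. For each hub $u\in\mathcal A(\sigma)$ of rank $k$ define:

$$X_u:=\sum_{z\in\mathcal G_u\cap\mathcal K_t\cap\mathcal Z(\sigma)\cap\mathcal Z(\sigma_t)}\frac{s_t(z)}{x_t(z)}\,.$$

Whatever the report, $|\hat\ell_t(\sigma)|\le(JM/\chi)\sum_u|X_u|$. By Lemma 11, the definition of the class, and Lemma 1, we have:

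$$\mathbb E[X_u^2]=\sum_{z\in\mathcal G_u\cap\mathcal K_t\cap\mathcal Z(\sigma)}\frac1{x_t(z)}\le2^i\sum_{z\in\mathcal G_u\cap\mathcal Z(\sigma)}\frac1{\beta_{\mathcal G_u}(z)}\le2^i\,.$$

Take any $z\in\mathcal K_t$ with $u\preceq z$. Then $u$ and $f(z)$ are comparable heads of rank $k$, so $f(z)=u$ by Lemma 3. Hence $y_t(z)\le2^{1-i}w_{\mathcal G_u}(z)$ for every final action $z\succeq u$. Taking spans and using Lemmas 11 and 1 gives:

$$\mathbb P[X_u\ne0]\le y_t(u)\le2^{1-i}|\mathcal G_u|\,.$$

By the Cauchy–Schwarz inequality, $\mathbb E|X_u|\le\sqrt{2|\mathcal G_u|}$. Each class has probability $1/(JM)$, and each hub occurs in $M$ classes. Averaging over the class gives the result. ∎

**Lemma 14.** *We have:*

$$R\le\frac{2\sqrt{2JMn\ln(S)T}+4M\operatorname{cost}(f)D}\chi\,.$$

*Proof.* Let $\sigma^*$ minimise $\sum_t\Lambda(\sigma,\mu_t)$, and define:

$$\Delta_t:=\sum_{\sigma\in\mathcal S}P_t(\sigma)\hat\ell_t(\sigma)-\hat\ell_t(\sigma^*)=\sum_{z\in\mathcal Z}x_t(z)\hat\ell_t(z)-\hat\ell_t(\sigma^*)\,.$$

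We have $e^{-b}\le1-b+b^2$ for $|b|\le1$. So the first claim of Lemma 12 gives:

$$\ln\frac{P_t(\sigma^*)}{P_{t+1}(\sigma^*)}\le-\eta\Delta_t+\eta^2\sum_{\sigma\in\mathcal S}P_t(\sigma)\hat\ell_t(\sigma)^2\,.$$

Sum over $t$, and use $P_1(\sigma^*)=1/S$ and $P_{T+1}(\sigma^*)\le1$. By Lemma 12 we obtain:

$$\sum_{t\in[T]}\mathbb E[\Delta_t]\le\frac{\ln(S)}\eta+\frac{\eta JMnT}{\chi^2}\,.\tag{6}$$

Consider an honest trial. Lemmas 10 and 11 give $\mathbb E_t[\ell_t]=\sum_zx_t(z)g_t(z)$. The inactive actions contribute at most $\delta\sum_z\beta_{\mathcal Z}(z)g_t(z)\le\delta n$ to this sum. Lemma 12 and $g_t\ge0$ give $\mathbb E_t[\hat\ell_t(\sigma^*)]\le\Lambda(\sigma^*,\mu_t)$. Hence:

$$\mathbb E_t[\ell_t]-\Lambda(\sigma^*,\mu_t)\le\mathbb E_t[\Delta_t]+\delta n\,.\tag{7}$$

On a dishonest trial the left side is at most $1$, while Lemma 13 gives $\mathbb E_t[\Delta_t]\ge-2\sqrt2M\operatorname{cost}(f)/\chi$. Since $M\operatorname{cost}(f)/\chi\ge1$, we have:

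$$\mathbb E_t[\ell_t]-\Lambda(\sigma^*,\mu_t)\le\mathbb E_t[\Delta_t]+\frac{4M\operatorname{cost}(f)}\chi\,.\tag{8}$$

Sum Equations (7) and (8) over the trials and apply Equation (6). Since $\delta\le\eta JM/\chi^2$, this gives:

$$R\le\frac{\ln(S)}\eta+\frac{2\eta JMnT}{\chi^2}+\frac{4M\operatorname{cost}(f)D}\chi\,.$$

The value of $\eta$ yields the stated bound. ∎

By concavity, $\chi=\tanh(\epsilon/2)\ge\epsilon\tanh(1/2)\ge0.46\epsilon$. Theorem 2 now follows from Lemma 9, Lemma 14 and Equation (5).

*Proof of Proposition 1.* Every reduced strategy contains $b_j:=\prod_{i<j}B_i$ actions of layer $j$. Each action of layer $j$ has $n_j:=\prod_{j\le i<H}B_iK_{i+1}$ final actions at or below it. Using layer $j$ as the set of hubs therefore has cost $b_j\sqrt{n_j}$.

Conversely, take any grouping, and draw $\sigma$ by choosing uniformly at each infoset. There are $n/n_j$ actions in layer $j$, so by symmetry each lies in $\mathcal A(\sigma)$ with probability $b_jn_j/n$. Each such action $a$ has $|\mathcal G_a|\le n_j$, so $\sqrt{|\mathcal G_a|}\ge|\mathcal G_a|/\sqrt{n_j}$. The cost is therefore at least:

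$$\mathbb E\Big[\sum_{a\in\mathcal A(\sigma)}\sqrt{|\mathcal G_a|}\Big]\ge\sum_{j\in[H]}\ \sum_{a\text{ in layer }j}b_j\sqrt{n_j}\,\frac{|\mathcal G_a|}n\ge\min_{j\in[H]}b_j\sqrt{n_j}\,,$$

because the group sizes sum to $n$. ∎
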